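\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,dsfont,enumitem,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\err}{\mathrm{err}}
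\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\exc}{\mathrm{ex}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\Ind}{\mathds{1}}
\newcommand{\dotp}[2]{\langle #1, #2 \rangle}

\title{Distribution-Independent Learning of Halfspaces\\ Below the Massart Noise Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the distribution-independent learning of halfspaces in $\R^d$ from noisy labels. Diakonikolas, Gouleakis and Tzamos (2019) achieved misclassification error $\eta+\eps$ in polynomial time, where $\eta<1/2$ is the {\em largest} probability with which any label is flipped.

We show that the largest flip probability can be replaced by the {\em average} flip probability over the noisiest $\alpha$-fraction of the distribution. Our algorithm uses $2^{O(\alpha d)}\,\poly(d,1/\eps)$ samples, and it runs in polynomial time for $\alpha=O(\log(d/\eps)/d)$. It needs no assumption on the labels. For example, on any distribution within total variation distance $\beta$ of a Massart distribution, it achieves error $\eta+O(\beta d/\log d)+\eps$ in polynomial time. The known guarantees for Massart noise and for agnostic noise (Kearns and Li, 1993) are the two extreme cases of our bound. We also give a proper learner for a somewhat smaller value of $\alpha$.
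\end{abstract}

\section{Introduction} \label{sec:intro}

A halfspace is a function $f:\R^d\to\{\pm1\}$ given by $f(\bx)=\sgn(\dotp{\bw}{\bx}-\theta)$, with the convention $\sgn(0)=1$. How well halfspaces can be learned in polynomial time under an arbitrary distribution depends on how the labels are corrupted. If all labels are flipped with the same probability, the optimal error $\opt$ can be approached arbitrarily closely~\cite{BFKV98}. If the labels are arbitrary, the best published guarantee that we know of is $O(d/\log d)\cdot\opt+\eps$~\cite{KL93} (see~\cite{DLS14}), which is vacuous at any constant noise level. Between these two settings lies the Massart model~\cite{Sloan88,MN06}. We describe all three in terms of the pointwise noise rate.

\begin{definition}[Noise Rate and Its Upper Tail] \label{def:noise}
Let $\D$ be a distribution on $\R^d\times\{\pm1\}$ and let $f$ be a halfspace. The {\em noise rate} at $\bx$ is $\eta_f(\bx)=\pr[y\neq f(\bx)\mid\bx]$. We call $\D$ an {\em $\eta$-Massart distribution} if $\eta_f(\bx)\le\eta<1/2$ everywhere for some halfspace $f$. For $t\in[0,1]$ and $\alpha\in(0,1]$, let
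\[
\exc_t(f)=\E\big[(\eta_f(\bx)-t)_+\big] \qquad\text{and}\qquad \tail_\alpha(f)=\min_{t\in[0,1]}\big\{t+\exc_t(f)/\alpha\big\}\;.
\]
\end{definition}

The minimum is attained at the $(1-\alpha)$-quantile of $\eta_f(\bx)$, and $\tail_\alpha(f)$ equals the average of $\eta_f$ over the noisiest $\alpha$-fraction of the distribution. This quantity is also called the conditional value at risk~\cite{RU00}. As $\alpha$ grows from $0$ to $1$, it decreases from the largest noise rate to the misclassification error of $f$.

Diakonikolas, Gouleakis and Tzamos~\cite{DGT19} gave a polynomial time algorithm with error $\eta+\eps$ on every $\eta$-Massart distribution, and asked whether this error can be reduced. Later algorithms for the problem~\cite{CKMY20,DKT21,DTK23} have the same error guarantee, and there is strong evidence that a small value of $\opt$ does not by itself allow a better one~\cite{DK22,NT22,DKMR22}. However, $\eta$ can be a poor summary of the noise. To our knowledge, no published result answers the following question:
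\begin{center}
{\em Suppose that the noise rate is at most $1\%$, except on an unknown set of mass $1/d$\\ where it is $49\%$. Can we efficiently find a hypothesis with error $2\%$?}
\end{center}
Our main result shows that we can, even if the labels on the exceptional set are arbitrary.

\subsection{Our Results} \label{ssec:results}

We write $\err(h)=\pr_{(\bx,y)\sim\D}[h(\bx)\neq y]$.

\begin{theorem}[Main Result] \label{thm:main}
There is an algorithm with the following guarantee. It is given $\eps>0$, $0<\alpha\le10^{-3}$, and sample access to an arbitrary distribution $\D$ on labeled examples in $\R^d$ of bit complexity $b$. It draws $2^{O(\alpha d)}\,\poly(d,1/\eps)$ samples, runs in time $2^{O(\alpha d)}\,\poly(d,b,1/\eps)$, and with probability at least $2/3$ outputs a hypothesis $h$ such that
\[
\err(h)\le\min_{f}\ \tail_\alpha(f)+\eps\;,
\]
where the minimum is over all halfspaces.
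\end{theorem}

\begin{corollary} \label{cor:main}
Fix any constant $C>0$ and let $\alpha=\min\{10^{-3},\,C\log(d/\eps)/d\}$. With $\poly(d,1/\eps)$ samples and $\poly(d,b,1/\eps)$ time, one can find with probability $2/3$ a single hypothesis $h$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\err(h)\le\eta+\beta/\alpha+\eps$, whenever $\D$ is within total variation distance $\beta$ of an $\eta$-Massart distribution;
\item $\err(h)\le\alpha^{-1/p}\,\E[\eta_f(\bx)^p]^{1/p}+\eps$, for every halfspace $f$ and every $p\ge1$.
\end{enumerate}
\end{corollary}

The case $\beta=0$ of (a) is the main theorem of~\cite{DGT19}, and the case $p=1$ of (b) is the agnostic guarantee of~\cite{KL93}. For the question above, (a) gives error $1\%+O(1/\log d)+\eps$.

The hypothesis of Theorem~\ref{thm:main} is not a halfspace. In Theorem~\ref{thm:proper} we give a polynomial time {\em proper} learner. In the setting of (a), its error is $\eta+O(\beta d)\cdot\big(\log(1/\eps)+1/(1-2\eta)\big)+\eps$. For halfspaces with margin $\gamma$, we achieve $\alpha=\gamma/4$ in polynomial time (Theorem~\ref{thm:margin}).

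\medskip
\noindent{\bf Discussion.}
There is a generic way to make a Massart learner tolerate a few exceptional points, namely the subsampling argument of~\cite{KL93}. If the learner uses $m$ samples and $\beta=O(\log(d/\eps)/m)$, then among polynomially many runs there is one that sees no corrupted example. The published learners for general halfspaces have a large polynomial $m$; in~\cite{DGT19} it is $\tilde O(d^3b^3/\eps^5)$. Corollary~\ref{cor:main}(a) gives error $\eta+O(\eps)$ for $\beta$ up to $\eps\alpha$, which is of order $\eps\log(d/\eps)/d$ unless $\eps$ is exponentially small in $d$. To match this by subsampling, one would need an efficient learner with $m=O(d/\eps)$, the sample complexity of the noiseless problem. Such a learner is not expected to exist, since efficient algorithms appear to require $m$ to be quadratic in $1/\eps$~\cite{DDKWZ23}. Subsampling then leaves an excess error that scales roughly as $\sqrt\beta$ at best, whereas ours is linear in $\beta$.

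Our theorem is consistent with the known hardness results, whose instances have $\tail_\alpha(f)=\eta$ for our value of $\alpha$. Those results also indicate that, in polynomial time, $\alpha$ has to be almost polynomially small in $d$ (Section~\ref{sec:lb}). We have not tried to optimize the polynomial factors in our bounds.

\subsection{Technical Overview} \label{ssec:techniques}

\paragraph{What a Convex Surrogate Measures.}
The algorithm of~\cite{DGT19} minimizes a LeakyRelu loss, labels the points far from the resulting hyperplane, and continues with the remaining points. One round achieves conditional error $\lambda$ as soon as $\lambda$ exceeds the average noise rate {\em weighted by the distance to the target hyperplane}. If no weight is more than $1/\alpha$ times the mean weight, this average is at most $\tail_\alpha(f)$. We therefore need to make the weights flat, and to combine the rounds without losing too much.

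\paragraph{Large Margin Halfspaces.}
With margin $\gamma$, the weights lie in $[\gamma,1]$, so only the second problem remains. As the unlabeled region shrinks, the noisy points may all stay inside it and spoil one round after another. Adding up the guarantees of the rounds loses a factor of $\log(1/\eps)$ in $\alpha$. We avoid this loss by treating the sequence of rounds as tentative. We keep only the rounds from a suitably chosen one onwards, and start again on the other points. The error of the rounds that we keep is paid for by noise inside the region that they label. That region is then removed, so no noise is charged twice.

\paragraph{General Case.}
A Forster transform maps the points to unit vectors whose signed distance $u$ from the target hyperplane satisfies $\E[u^2]=\Omega(1/d)$. This gives $\alpha=\Omega(1/d)$, but all the weight may sit on a $1/d$-fraction of the points. To spread it over an $\Omega(s/d)$-fraction, we alternate up to $s$ times between computing a Forster transform and deleting a random slab. For the analysis, we bias the normal of each slab to be slightly more orthogonal to the target than a typical vector, at a constant cost in likelihood per step. A point is then deleted at an additional rate proportional to $u^2$. Hence a point can accumulate only a constant amount of $u^2$ in expectation over the whole process, while the average point accumulates $\Omega(s/d)$. One last slab, whose normal is biased towards the target, converts the weight $|u|$ of the surrogate into approximately $u^2$. This argument (Lemma~\ref{lm:structural}) is the main step of the paper.

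\subsection{Prior and Related Work} \label{ssec:related}

The closest work is~\cite{DGT19}. From it we take the LeakyRelu surrogate, the thresholding argument and the scheme of labeling one region at a time, which in turn build on~\cite{Byl94,BFKV98}. Remark~2.6 of~\cite{DGT19} obtains error $\eta-\Omega(\gamma^2(\eta-\opt)^2)$ under a margin assumption. Chen, Koehler, Moitra and Yau~\cite{CKMY20} gave a proper learner with error $\eta+\eps$. Our proper learner follows their use of LeakyRelu subgradients as cutting planes. Forster transforms~\cite{For02} were brought to this problem by Diakonikolas, Kane and Tzamos, who removed the dependence on $b$ from the sample complexity~\cite{DKT21} and then from the number of arithmetic operations~\cite{DTK23}. With a margin, $\tilde O(1/(\gamma\eps)^2)$ samples suffice for error $\eta+\eps$~\cite{DZ24,CKST24}.

Alman, Patel and Servedio~\cite{APS26} alternate Forster transforms with Gaussian vectors that are guessed to be correlated with a target, in order to learn functions of halfspaces from noiseless data in subexponential time. Our sampler has the same two ingredients. Its purpose and analysis are different: all our guesses but the last serve to remove the points of large margin. Subexponential time agnostic learning has been studied recently in~\cite{Sub26}; our interest is in the polynomial time range of Theorem~\ref{thm:main}. Keeping the best suffix of a peeling order is reminiscent of the greedy algorithm for densest subgraph~\cite{Cha00}.

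\subsection{Preliminaries} \label{ssec:prelims}

We write $r_+=\max\{r,0\}$, and $\|\cdot\|$ for the Euclidean norm. Examples lie in a domain $X$. A {\em region} is a subset $U\subseteq X$ given with a membership test. Its mass is $\mu(U)=\pr[\bx\in U]$, and $\D|_U$ is $\D$ conditioned on $\bx\in U$. Conditioning on a region does not change the function $\eta_f$.

Except when we assume a margin, we append a constant coordinate to the examples and again call the dimension $d$. Then $X\subseteq\Z^d\setminus\{\mathbf 0\}$ is a finite set of vectors with $b$-bit entries. Since the threshold of a halfspace $f$ can be shifted slightly without changing $f$ on $X$, the cone
\[
K_f=\{\bw\in\R^d: f(\bx)\dotp{\bw}{\bx}>0\text{ for all }\bx\in X\}
\]
is nonempty. We treat Gaussian and uniform random variables as exact. They enter only through comparisons that define regions, and $|X|\le2^{O(bd)}$. By a union bound over $X$, truncating them to polynomially many bits changes no region, except with negligible probability. Finally, we assume that $\eps\le1/4$ and that $1/(2\eps)$ is an integer.

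\section{Algorithm for Learning Below the Massart Noise Bound} \label{sec:alg}

Throughout this section we fix a halfspace $f$, which is unknown to the algorithm. We use the quantity $\tail_\alpha(f)$ through the following property.

\begin{claim} \label{cl:weights}
If $\rho:X\to\R$ satisfies $0\le\rho(\bx)\le\E[\rho]/\alpha$ for all $\bx$, then $\E[\rho\,\eta_f]\le\tail_\alpha(f)\,\E[\rho]$.
\end{claim}
\begin{proof}
For each $t$ we have $\rho\,\eta_f\le t\rho+(\E[\rho]/\alpha)(\eta_f-t)_+$. Take expectations and minimize over $t$.
\end{proof}

For $\lambda\in[0,1/2]$, the LeakyRelu loss of a prediction $r\in\R$ on a label $y$ is
\begin{equation} \label{eq:leaky}
\ell_\lambda(r,y)=(1/2-\lambda)|r|-yr/2=\big(\Ind\{\sgn(r)\neq y\}-\lambda\big)\,|r|\;.
\end{equation}
It is convex and $1$-Lipschitz in $r$. Let $S$ and $G$ be regions, let $\bz$ map $X$ into a Euclidean unit ball, and let $h$ be a classifier. We define
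\[
L_{S,\bz,\lambda}(\bv)=\E\big[\Ind_S(\bx)\,\ell_\lambda(\dotp{\bv}{\bz(\bx)},y)\big]\;,\qquad
\gain_\lambda(G,h)=\E\big[\Ind_G(\bx)\,(\lambda-\Ind\{h(\bx)\neq y\})\big]\;.
\]
If $\gain_\lambda(G,h)\ge\nu>0$, then $\mu(G)\ge\nu$ and $h$ has error at most $\lambda$ under $\D|_G$. The next claim restates Claim~2.1 of~\cite{DGT19} and the averaging step in their Lemma~2.5.

\begin{claim} \label{cl:loss}
Let $\|\bv\|\le1$ and $u(\bx)=\dotp{\bv}{\bz(\bx)}$.
\begin{enumerate}[label=(\roman*)]
\item If $f(\bx)u(\bx)\ge0$ on $X$, then $L_{S,\bz,\lambda}(\bv)=\E[\Ind_S\,|u|\,(\eta_f-\lambda)]$.
\item If $T$ is uniform in $[0,1]$, then $\E_T\big[\gain_\lambda(S\cap\{|u|>T\},\sgn(u))\big]=-L_{S,\bz,\lambda}(\bv)$.
\end{enumerate}
\end{claim}
\begin{proof}
Both parts follow from the second expression in~\eqref{eq:leaky}. For (i), note that $\sgn(u)=f$ wherever $u\neq0$. For (ii), note that $\pr_T[|u(\bx)|>T]=|u(\bx)|$.
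\end{proof}

Section~\ref{ssec:margin} treats the large margin case, using two lemmas that hold for any distribution. Section~\ref{ssec:general} proves Theorem~\ref{thm:main}, and Section~\ref{ssec:proper} gives the proper learner.

\subsection{Warm-up: Halfspaces with a Margin} \label{ssec:margin}

The goal of this subsection is the following theorem.

\begin{theorem} \label{thm:margin}
Let $f(\bx)=\sgn(\dotp{\bw^\ast}{\bx})$ with $\|\bw^\ast\|=1$, and suppose that $\|\bx\|\le1$ and $|\dotp{\bw^\ast}{\bx}|\ge\gamma$ for all $\bx\in X$. The labels may be arbitrary. There is an algorithm that runs in time $\poly(d,1/\gamma,1/\eps)$ and with probability $2/3$ outputs $h$ with $\err(h)\le\tail_{\gamma/4}(f)+\eps$.
\end{theorem}

We first specify what a single round should deliver.

\begin{definition} \label{def:local}
An {\em $(\alpha,\nu)$-local learner} for $\D$ is given $\eps,\tau>0$ and samples from $\D$. With probability $1-\tau$, it outputs a region $G$, a classifier $h$ and a number $\lambda\le1/2+\eps$ such that
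\[
\mu(G)\ge\nu\qquad\text{and}\qquad\pr[h(\bx)\neq y\mid\bx\in G]\le\lambda\le\tail_\alpha(f)+2\eps\;.
\]
An {\em $(\alpha,\zeta)$-sampler} for $\D$ is a randomized procedure that outputs a pair $(S,\bz)$ such that, for every $\lambda$ with $\tail_\alpha(f)+\eps\le\lambda\le1/2$,
\[
\pr\Big[\min_{\|\bv\|\le1}L_{S,\bz,\lambda}(\bv)\le-\zeta\Big]\ge\zeta\;.
\]
\end{definition}

\begin{lemma} \label{lm:local}
An $(\alpha,\zeta)$-sampler yields an $(\alpha,\zeta/8)$-local learner that uses $\poly(1/\zeta,1/\eps,\log(1/\tau))$ calls to the sampler, additional samples and gradient steps.
\end{lemma}
\begin{proof}
A {\em trial at level $\lambda$} proceeds as follows. Draw $(S,\bz)$ from the sampler. Run $N=\lceil16/\zeta^2\rceil$ steps of projected stochastic gradient descent on $L=L_{S,\bz,\lambda}$ over the unit ball, and let $\bv$ be the average iterate. Draw $T$ uniformly from $[0,1]$, and output $G=S\cap\{|\dotp{\bv}{\bz}|>T\}$ and $h=\sgn(\dotp{\bv}{\bz})$.

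Suppose that $\tail_\alpha(f)+\eps\le\lambda\le1/2$. With probability at least $\zeta$ we have $\min L\le-\zeta$. For convex $1$-Lipschitz losses on the unit ball, the average iterate satisfies $\E[L(\bv)]\le\min L+1/\sqrt N$~\cite[Chapter~14]{SB14}. By Markov's inequality, we then have $L(\bv)\le-\zeta/2$ with probability at least $1/2$. In that case, Claim~\ref{cl:loss}(ii) and the bound $\gain_\lambda\le1$ show that $\gain_\lambda(G,h)\ge\zeta/4$ with probability at least $\zeta/4$. Thus a trial has gain at least $\zeta/4$ with probability at least $\zeta^2/8$.

The learner goes through $\lambda=\eps,2\eps,\ldots,1/2$ in order and makes $O(\zeta^{-2}\log(1/\tau))$ trials at each level. It estimates each gain to within $\zeta/16$ from fresh samples, and returns the first $(G,h,\lambda)$ whose estimate is at least $3\zeta/16$. The true gain is then at least $\zeta/8$. If no trial passes, it returns $G=X$, the empirically more frequent label, and $\lambda=1/2+\eps$. In both cases the bounds on the mass and on the conditional error hold.

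If $\tail_\alpha(f)+\eps\le1/2$, then with high probability the learner stops no later than at the first level $\lambda\ge\tail_\alpha(f)+\eps$. Otherwise $1/2+\eps<\tail_\alpha(f)+2\eps$. Either way, $\lambda\le\tail_\alpha(f)+2\eps$.
\end{proof}

Algorithm~\ref{alg:outer} turns a local learner into a classifier on the whole domain. It takes a guess $t$ for the minimizer in Definition~\ref{def:noise}. We call an iteration of its outer loop a {\em phase}.

\begin{algorithm}[H]
\caption{Peeling with restarts (parameter $t$)} \label{alg:outer}
\begin{algorithmic}[1]
\State Set $W\gets X$. All masses below are estimated from fresh samples to within $\eps^4/2$.
\While{the estimate $m_0$ of $\mu(W)$ exceeds $\eps$}
  \State Set $U_0\gets W$ and $r\gets0$.
  \While{$m_r>\eps^4$}
    \State Run the local learner on $\D|_{U_r}$ to get $(G_r,h_r,\lambda_r)$, and replace $G_r$ by $G_r\cap U_r$.
    \State Set $U_{r+1}\gets U_r\setminus G_r$, let $m_{r+1}$ be an estimate of $\mu(U_{r+1})$, and set $r\gets r+1$.
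  \EndWhile
  \State For $i<r$ let $e_i=(\lambda_i-t)_++\eps$. Choose $k<r$ that maximizes $e_k\sqrt{m_k}$.
  \State Define $h=h_i$ on $G_i$ for $k\le i<r$, and $h=1$ on $U_r$. Discard the rounds $i<k$.
  \State Set $W\gets W\setminus U_k$.
\EndWhile
\State Define $h=1$ on $W$ and return $h$.
\end{algorithmic}
\end{algorithm}

\begin{lemma} \label{lm:global}
Suppose that we have a $(4\alpha,\nu)$-local learner for $\D|_U$, for every region $U$ of positive mass. With $\poly(1/\eps,1/\nu)$ calls to it on regions of mass at least $\eps^4/2$, and as many additional samples, we can find with probability $2/3$ a classifier $h$ with $\err(h)\le\tail_\alpha(f)+19\eps$.
\end{lemma}
\begin{proof}
Fix $t\in[0,1]$, and assume for now that all estimates and all calls succeed. Consider one phase and write $\mu_i=\mu(U_i)$. For $i<r$ we have $m_i/2\le\mu_i\le3m_i/2$ and $\mu_{i+1}\le(1-\nu)\mu_i$. In particular, $r=O(\log(1/\eps)/\nu)$.

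Since $\eps\le e_i\le1$, the choice of $k$ gives $m_k\ge\eps^2m_0>\eps^3$. Hence $\mu_k\ge\eps^3/2$, and there are at most $2/\eps^3$ phases. It also follows that $\mu_r\le3\eps^4/2\le3\eps\mu_k$.

For $k\le i<r$, the choice of $k$ gives $e_i\le e_k\sqrt{m_k/m_i}\le e_k\sqrt{3\mu_k/\mu_i}$. The conditional error on $G_i$ is at most $\lambda_i\le t+e_i$. Therefore,
\begin{align*}
\pr[\bx\in U_k,\ h(\bx)\neq y]
&\le t\mu_k+e_k\sqrt{3\mu_k}\sum_{i=k}^{r-1}\frac{\mu_i-\mu_{i+1}}{\sqrt{\mu_i}}+\mu_r\\
&\le t\mu_k+e_k\sqrt{3\mu_k}\int_0^{\mu_k}\frac{d\mu}{\sqrt\mu}+3\eps\mu_k
\ \le\ (t+4e_k+3\eps)\,\mu_k\;.
\end{align*}
Let $\delta(U)=\E[\Ind_U\,(\eta_f-t)_+]$. Under $\D|_{U_k}$, the value of $\tail_{4\alpha}(f)$ is at most $t+\delta(U_k)/(4\alpha\mu_k)$. The guarantee of the local learner thus gives $e_k\le\delta(U_k)/(4\alpha\mu_k)+3\eps$, and so
\[
\pr[\bx\in U_k,\ h(\bx)\neq y]\le(t+15\eps)\,\mu_k+\delta(U_k)/\alpha\;.
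\]
The regions $U_k$ chosen in different phases are disjoint, so their values of $\delta$ sum to at most $\exc_t(f)$. The final region $W$ has mass at most $2\eps$. We conclude that $\err(h)\le t+\exc_t(f)/\alpha+17\eps$.

We run the algorithm for each $t\in\{0,\eps,2\eps,\ldots,1\}$ and select the best output on a fresh sample. Rounding the optimal $t$ up to this grid costs at most $\eps$, and so does the selection. There are $\poly(1/\eps,1/\nu)$ calls and estimates in total. We give each of them a small enough failure probability for a union bound, and abort any run that exceeds the bounds above.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
Take $S=X$ and $\bz(\bx)=\bx$. The function $\rho=|\dotp{\bw^\ast}{\bx}|$ has values in $[\gamma,1]$, so $\rho\le\E[\rho]/\gamma$. If $\lambda\ge\tail_\gamma(f)+\eps$, then Claims~\ref{cl:weights} and~\ref{cl:loss}(i) give
\[
L_{S,\bz,\lambda}(\bw^\ast)=\E[\rho\,(\eta_f-\lambda)]\le-\eps\,\E[\rho]\le-\eps\gamma\;.
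\]
So this fixed pair is a $(\gamma,\eps\gamma)$-sampler. The same holds for every $\D|_U$, because conditioning preserves the margin. Apply Lemmas~\ref{lm:local} and~\ref{lm:global} and rescale $\eps$.
\end{proof}

\subsection{The General Case} \label{ssec:general}

It remains to construct a sampler when there is no margin. We use the following algorithmic form of Forster's theorem.

\begin{fact}[{\cite[Theorem~1.4]{DKT21}}] \label{fact:forster}
Given $n\ge1$ points of $\Z^d\setminus\{\mathbf 0\}$ of bit complexity $b$, with repetitions allowed, one can compute in time $\poly(n,d,b)$ a subspace $V\neq\{\mathbf 0\}$ and an invertible linear map $A:V\to V$ with the following properties. At least a $\dim(V)/d$-fraction of the points lie in $V$. For every unit vector $\bv\in V$, the average of $\dotp{\bv}{A\bx/\|A\bx\|}^2$ over the points in $V$ is at least $1/(2\dim V)$.
\end{fact}

We view $\R^d$ as a subspace of $\R^{d+1}$. Given $V$ and $A$, define the {\em Forster map}
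\[
\bz(\bx)=\begin{cases}A\bx/\|A\bx\|&\text{if }\bx\in V,\\ \mathbf e_{d+1}&\text{otherwise.}\end{cases}
\]
It always outputs a unit vector. Let $B=(A^\top)^{-1}P_V$, where $P_V$ is the orthogonal projection onto $V$ and the inverse is taken on $V$. Then $\dotp{B\bw}{A\bx}=\dotp{\bw}{\bx}$ for all $\bx\in V$. If $V$ contains a point of $X$ and $\bw\in K_f$, then $B\bw\neq\mathbf 0$. We call the unit vector $\bv=B\bw/\|B\bw\|$ the {\em image} of $\bw$. It satisfies $f(\bx)\dotp{\bv}{\bz(\bx)}\ge0$ on $X$, so Claim~\ref{cl:loss}(i) applies to it.

\begin{lemma} \label{lm:forster}
Given a region $R$ and $\xi,\tau>0$, one can compute a Forster map $\bz$ in polynomial time from $O((d^2+\log(1/\tau))/\xi^2)$ samples of $\D$. Its subspace contains a point of $X$, and with probability $1-\tau$ the image $\bv$ of every $\bw\in K_f$ satisfies
\[
\E\big[\Ind_R\,\dotp{\bv}{\bz}^2\big]\ge\frac{\mu(R)}{2d}-\xi\;.
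\]
\end{lemma}
\begin{proof}
Apply Fact~\ref{fact:forster} to the sample points in $R$, or to one arbitrary sample point if there are none. The inequality then holds for the empirical distribution with $\xi=0$. To pass to $\D$, we argue as in~\cite{DKT21}. The left-hand side is the integral over $\theta\in[0,1]$ of the mass of
\[
R\cap V\cap\{\bx:\dotp{\bv}{AP_V\bx}^2>\theta\|AP_V\bx\|^2\}\;.
\]
Each such set is the intersection of the fixed region $R$ with two sets defined by quadratic inequalities. Together with $R$, these sets form a class of VC dimension $O(d^2)$. By the VC inequality, with probability $1-\tau$ all their empirical masses are within $\xi/2$ of the true ones.
\end{proof}

Let $q=\pr[|\mathcal N(0,1)|\ge1]=0.3173\ldots$. Our sampler is Algorithm~\ref{alg:sampler}. It does not look at the labels.

\begin{algorithm}[H]
\caption{Random slab sampler (parameter $\alpha\le1/156$)} \label{alg:sampler}
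\begin{algorithmic}[1]
\State Set $s=\lceil156\,\alpha d\rceil$, $a=\sqrt s$, $\xi=q^s/(8d)$ and $R_0=X$.
\For{$j=0,\ldots,s-1$}
  \State Compute a Forster map $\bz_j$ for $R_j$ by Lemma~\ref{lm:forster}, with fresh samples and $\tau=\xi$.
  \State Draw $\bg_j\sim\mathcal N(\mathbf 0,I_{d+1})$ and set $R_{j+1}=R_j\cap\{\bx:|\dotp{\bg_j}{\bz_j(\bx)}|\ge1\}$.
\EndFor
\State Draw $J$ uniformly from $\{0,\ldots,s-1\}$, $\bg\sim\mathcal N(\mathbf 0,I_{d+1})$, and $\theta$ uniformly from $[0,a]$.
\State Return $S=R_J\cap\{\bx:|\dotp{\bg}{\bz_J(\bx)}|\ge\theta\}$ and $\bz=\bz_J$.
\end{algorithmic}
\end{algorithm}

\begin{lemma} \label{lm:structural}
For every distribution $\D$ on $X\times\{\pm1\}$, Algorithm~\ref{alg:sampler} is an $(\alpha,\zeta)$-sampler with $\zeta=(q/27)^s\,\eps/(24d)$.
\end{lemma}

The proof needs one estimate, which says that a Gaussian of slightly smaller variance is slightly less likely to land outside a slab.

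\begin{claim} \label{cl:gauss}
For $|u|\le1$, we have $\pr[|\mathcal N(0,1-u^2/2)|\ge1]=q\,(1-\kappa(u))$, where $u^2/5\le\kappa(u)\le u^2$.
\end{claim}
\begin{proof}
Let $\varphi$ be the standard Gaussian density and let $c=(1-u^2/2)^{-1/2}\in[1,\sqrt2]$. Then $\kappa(u)=(2/q)\int_1^c\varphi$. Since $c$ is a convex function of $u^2$, we have $u^2/4\le c-1\le(\sqrt2-1)u^2$. Hence $\kappa(u)$ is at least $\varphi(\sqrt2)u^2/(2q)\ge0.23\,u^2$ and at most $2(\sqrt2-1)\varphi(1)u^2/q\le0.64\,u^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:structural}]
Note that $1\le s\le d$. Fix $\bw^\ast\in K_f$. Let $\bv_j$ be its image under the $j$-th Forster map, and let $u_j(\bx)=\dotp{\bv_j}{\bz_j(\bx)}$.

\medskip\noindent{\bf Step 1: A biased execution.}
Let $P$ be the distribution of an execution of the algorithm. Let $Q$ be the distribution obtained by making two changes, each conditional on all earlier choices:
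\begin{itemize}
\item each $\bg_j$ is drawn from $\mathcal N(\mathbf 0,I-\bv_j\bv_j^\top/2)$;
\item $\bg$ is drawn from $\mathcal N(\mathbf 0,I)$ conditioned on $\dotp{\bg}{\bv_J}\in[a,a+1]$.
\end{itemize}
The first change multiplies the density by $\sqrt2\exp(-\dotp{\bg_j}{\bv_j}^2/2)\le\sqrt2$ for each $j$. The second multiplies it by at most $1/\varphi(a+1)\le\sqrt{2\pi}\,e^{2s}$. Since $\sqrt{2\pi}\cdot\sqrt2\,e^2<27$, every event $\mathcal E$ satisfies
\begin{equation} \label{eq:change}
P[\mathcal E]\ge27^{-s}\,Q[\mathcal E]\;.
\end{equation}
Below, $\E_Q$ is the expectation over a biased execution, and $\E_\bx$ is the expectation over an independent example.

\medskip\noindent{\bf Step 2: No point accumulates much weight.}
For $\bx\in X$, define
\[
M_j(\bx)=q^{-j}\,\Ind\{\bx\in R_j\}\qquad\text{and}\qquad H(\bx)=\sum_{j=0}^{s-1}\E_Q\big[M_j(\bx)\,u_j(\bx)^2\big]\;.
\]
Under $Q$, given all choices before $\bg_j$, the variable $\dotp{\bg_j}{\bz_j(\bx)}$ is a centered Gaussian with variance $1-u_j(\bx)^2/2$. By Claim~\ref{cl:gauss},
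\[
\E_Q[M_{j+1}(\bx)]=\E_Q[M_j(\bx)]-\E_Q\big[M_j(\bx)\,\kappa(u_j(\bx))\big]\;.
\]
We sum this identity over $j$, and use $M_0=1$, $M_s\ge0$ and the two bounds on $\kappa$. For every $\bx\in X$ and every $j\le s$, this gives
\begin{equation} \label{eq:pointwise}
H(\bx)\le5\qquad\text{and}\qquad1-H(\bx)\le\E_Q[M_j(\bx)]\le1\;.
\end{equation}

\medskip\noindent{\bf Step 3: The average point accumulates weight $\Omega(s/d)$.}
Let $\bar H=\E_\bx[H(\bx)]$. The samples used for $\bz_j$ are fresh under $Q$ as well. By Lemma~\ref{lm:forster} with $\tau=\xi$, the conditional expectation of $\E_\bx[\Ind_{R_j}u_j^2]$ given $R_j$ is at least $\mu(R_j)/(2d)-2\xi$. Multiplying by $q^{-j}$ and using~\eqref{eq:pointwise}, we get
\[
\E_\bx\E_Q[M_ju_j^2]\ge\frac{\E_\bx\E_Q[M_j]}{2d}-2\xi q^{-s}\ge\frac{1-\bar H}{2d}-\frac1{4d}\;.
\]
Summing over $j$ gives $\bar H\,(1+s/(2d))\ge s/(4d)$. As $s\le d$, it follows that
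\begin{equation} \label{eq:average}
\bar H\ge\frac{s}{6d}\;.
\end{equation}

\medskip\noindent{\bf Step 4: The last slab.}
Condition on the outcome of the loop and on $J=j$. Fix $\bx\in R_j$ and write $u=u_j(\bx)$. Under $Q$, we have $\dotp{\bg}{\bz_j(\bx)}=\sigma u+Z$, where $\sigma=\dotp{\bg}{\bv_j}\in[a,a+1]$ and $Z\sim\mathcal N(0,1-u^2)$ are independent. The probability that $\bx\in S$ is therefore
\[
\psi=\frac1a\,\E\big[\min\{|\sigma u+Z|,\,a\}\big]\;.
\]
With probability at least $1/2$ we have $uZ\ge0$, and then the minimum is at least $a|u|$. Hence $\psi\ge|u|/2$. In the other direction, $\psi\le((a+1)|u|+1)/a\le2|u|+1/a$. Since $|u|/a\le u^2/2+1/(2s)$, we obtain
\begin{equation} \label{eq:last}
\frac{u^2}{2}\le\psi\,|u|\le\frac{5u^2}{2}+\frac1{2s}\;.
\end{equation}
Now define
\[
\rho(\bx)=s\cdot\E_Q\big[q^{-J}\,\Ind\{\bx\in S\}\,|u_J(\bx)|\big]\;.
\]
Multiply~\eqref{eq:last} by $M_j(\bx)$, take expectations and sum over $j$. Together with~\eqref{eq:pointwise}, this gives
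\[
H(\bx)/2\le\rho(\bx)\le5H(\bx)/2+1/2\le13\;.
\]
By~\eqref{eq:average} and the choice of $s$, we have $\E_\bx[\rho]\ge s/(12d)\ge13\alpha$. Thus $0\le\rho\le\E_\bx[\rho]/\alpha$, and Claim~\ref{cl:weights} applies to $\rho$.

\medskip\noindent{\bf Step 5: The loss is often negative.}
Let $\tail_\alpha(f)+\eps\le\lambda\le1/2$, and consider the random variable $\Gamma=-L_{S,\bz_J,\lambda}(\bv_J)$. By Claim~\ref{cl:loss}(i), $\Gamma=\E_\bx[\Ind_S\,|u_J|\,(\lambda-\eta_f)]\le1$. Exchanging the two expectations and applying Claim~\ref{cl:weights},
\[
\E_Q\big[q^{-J}\,\Gamma\big]=\frac1s\,\E_\bx\big[\rho\,(\lambda-\eta_f)\big]\ge\frac{\eps}{s}\,\E_\bx[\rho]\ge\frac{\eps}{12d}\;.
\]
Let $\zeta_0=q^s\eps/(24d)$. We always have $q^{-J}\Gamma\le q^{-s}(\zeta_0+\Ind\{\Gamma\ge\zeta_0\})$, so the last display implies $Q[\Gamma\ge\zeta_0]\ge\zeta_0$. By~\eqref{eq:change}, $P[\Gamma\ge\zeta_0]\ge27^{-s}\zeta_0=\zeta$. Since $\zeta_0\ge\zeta$, this proves Lemma~\ref{lm:structural}.
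\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f$ minimize $\tail_\alpha(f)$; there are finitely many halfspaces on $X$. Since $4\alpha\le1/156$, we may run Algorithm~\ref{alg:sampler} with parameter $4\alpha$. Then $s=O(\alpha d+1)$, and each call uses $2^{O(\alpha d)}\poly(d)$ samples. By Lemma~\ref{lm:structural}, it is a $(4\alpha,\zeta)$-sampler for every $\D|_U$, with $1/\zeta=O(2^{O(\alpha d)}d/\eps)$. Lemmas~\ref{lm:local} and~\ref{lm:global} now give a classifier with error at most $\tail_\alpha(f)+19\eps$.

The total number of calls to the sampler is $\poly(1/\zeta,1/\eps)$. A sample from any conditional distribution that we use costs $O(\eps^{-4})$ expected samples from $\D$. Every region, and the output classifier, can be evaluated from the subspaces, linear maps and vectors computed so far. The bounds on samples and time follow, and rescaling $\eps$ completes the proof.
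\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For this $\alpha$ we have $2^{O(\alpha d)}=\poly(d/\eps)$. For (a), let $\D'$ be the Massart distribution and $f$ its target. Let $U=\{\bx:\eta_f(\bx)>\eta\}$, where $\eta_f$ refers to $\D$. The function $\Ind_U(\bx)(\Ind\{y\neq f(\bx)\}-\eta)$ takes values in an interval of length $1$. Its mean is $\exc_\eta(f)$ under $\D$ and is at most $0$ under $\D'$. Hence $\exc_\eta(f)\le\beta$, and $\tail_\alpha(f)\le\eta+\beta/\alpha$. For (b), $\tail_\alpha(f)$ is the average of $\eta_f$ over an event of probability $\alpha$ (splitting an atom if necessary). Jensen's inequality gives $\tail_\alpha(f)^p\le\E[\eta_f^p]/\alpha$.
\end{proof}

\subsection{A Proper Learner} \label{ssec:proper}

We now show that the hypothesis can be a halfspace, at the price of a larger factor in front of $\exc_t(f)$.

\begin{theorem} \label{thm:proper}
There is an algorithm that, on any distribution $\D$ over examples of bit complexity $b$, uses $\poly(d,b,1/\eps)$ samples and time, and with probability $2/3$ outputs a halfspace $h$ such that
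\[
\err(h)\le\inf_{f,\ 0\le t<1/2}\Big\{t+O(d)\cdot\Big(\log\frac1\eps+\frac1{1-2t}\Big)\cdot\exc_t(f)\Big\}+\eps\;.
\]
\end{theorem}

Given a candidate $\bw$, we try to cover the domain by regions on which $h_\bw(\bx)=\sgn(\dotp{\bw}{\bx})$ has small error. If the attempt gets stuck, a subgradient separates $\bw$ from $K_f$. The leakage parameter $\lambda$ grows as the uncovered region shrinks, so that the cut is valid even if all the excess noise lies in that region.

\begin{lemma} \label{lm:oracle}
Suppose that we are given $t\in[0,1/2-2\eps]$, a number $\Delta\ge\exc_t(f)$, and a rational vector $\bw$. In polynomial time and with high probability, we can either output a vector $\bc$ with $\dotp{\bc}{\bw'}<0\le\dotp{\bc}{\bw}$ for all $\bw'\in K_f$, or correctly report that
\begin{equation} \label{eq:proper}
\err(h_\bw)\le t+3\eps+d\Delta\Big(6+6\ln\frac1\eps+\frac{24}{1-2t}\Big)\;.
\end{equation}
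\end{lemma}
\begin{proof}
Let $m^\ast=\max\{\eps,\,16d\Delta/(1-2t)\}$ and $\zeta=\eps^2/(4d)$. Starting from $R=X$, repeat the following round.

Compute an estimate $m\in[\mu(R)-\eps/2,\,\mu(R)]$. If $m<m^\ast$, stop and report~\eqref{eq:proper}. Otherwise $\eps\le m\le\mu(R)\le3m/2$. Set $\lambda=t+\eps+4d\Delta/m$. Each of the last two terms is at most $(1/2-t)/2$, so $\lambda\le1/2$. Compute a Forster map $\bz$ for $R$ by Lemma~\ref{lm:forster} with $\xi=\eps/(4d)$, and let $L=L_{R,\bz,\lambda}$.

Let $\bv'$ be the image of any $\bw'\in K_f$, and let $u=\dotp{\bv'}{\bz}$. Then $\E[\Ind_R|u|]\ge\E[\Ind_Ru^2]\ge\mu(R)/(4d)$. By Claim~\ref{cl:loss}(i),
\begin{equation} \label{eq:valid}
L(\bv')\le\exc_t(f)-(\lambda-t)\,\E[\Ind_R|u|]\le\Delta-\Big(\eps+\frac{4d\Delta}{m}\Big)\frac{\mu(R)}{4d}\le-\zeta\;.
\end{equation}
Let $\bv=B\bw/\|B\bw\|$, or $\bv=\mathbf 0$ if $B\bw=\mathbf 0$. Consider the vector
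\[
\bg=P_V\,\E\Big[\Ind_R(\bx)\big((1/2-\lambda)\,h_\bw(\bx)-y/2\big)\,\bz(\bx)\Big]\;.
\]
By the first expression in~\eqref{eq:leaky}, we have $\dotp{\bg}{\bv'}\le L(\bv')$ and $\dotp{\bg}{\bv}=L(\bv)$. Compute a rational estimate $\hat\bg\in V$ with $\|\hat\bg-\bg\|\le\zeta/8$. There are two cases.

\begin{itemize}[leftmargin=*]
\item {\bf Case $\dotp{\hat\bg}{\bv}\ge-\zeta/2$.} Let $\bg'=\hat\bg+(-\dotp{\hat\bg}{\bv})_+\,\bv$. Then $\dotp{\bg'}{\bv}\ge0$, while~\eqref{eq:valid} gives $\dotp{\bg'}{\bv'}\le-\zeta+\zeta/8+\zeta/2<0$. We stop and output $\bc=B^\top\bg'$.

\item {\bf Case $\dotp{\hat\bg}{\bv}<-\zeta/2$.} Then $L(\bv)\le-3\zeta/8$. Wherever $\dotp{\bv}{\bz}\neq0$, its sign is $h_\bw$. By Claim~\ref{cl:loss}(ii), for a uniform $T\in[0,1]$ the region $G=R\cap\{|\dotp{\bv}{\bz}|>T\}$ has $\gain_\lambda(G,h_\bw)\ge\zeta/4$ with probability at least $\zeta/8$. By testing random thresholds as in Lemma~\ref{lm:local}, we find one with gain at least $\zeta/8$. We replace $R$ by $R\setminus G$ and start the next round.
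\end{itemize}

Each completed round removes mass at least $\zeta/8$, so there are $O(1/\zeta)$ rounds. Suppose that we report~\eqref{eq:proper} after $r$ completed rounds, and let $\mu_0\ge\dots\ge\mu_r$ be the successive masses of $R$. Then $\mu_r\le3m^\ast/2$, and
\[
\err(h_\bw)\le\sum_{i<r}(\mu_i-\mu_{i+1})\Big(t+\eps+\frac{6d\Delta}{\mu_i}\Big)+\frac{3m^\ast}{2}\;.
\]
Each ratio $(\mu_i-\mu_{i+1})/\mu_i$ is at most $\min\{1,\ln(\mu_i/\mu_{i+1})\}$, and $\mu_i\ge\eps$ for $i<r$. So these ratios sum to at most $1+\ln(1/\eps)$, and~\eqref{eq:proper} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
The system $f(\bx)\dotp{\bw}{\bx}\ge1$, $\bx\in X$, is feasible, so it has a solution with $\poly(d,b)$ bits. Hence the intersection of $K_f$ with the unit ball contains a ball of radius $2^{-\poly(d,b)}$. Run the ellipsoid method~\cite{GLS88} from the unit ball, with Lemma~\ref{lm:oracle} as its separation oracle. No cut removes a point of $K_f$, so there can be at most $\poly(d,b)$ cuts. Some query $\bw$ therefore satisfies~\eqref{eq:proper}.

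We do this for every multiple $t$ of $\eps$ in $[0,1/2-2\eps]$ and every multiple $\Delta$ of $\eps^2/d$ in $[0,1]$, aborting runs that make too many cuts. We then select, on a fresh sample, the best among the outputs and the two constant halfspaces.

Consider a pair $(f,t)$ that comes within $\eps$ of the infimum in the statement. If $t>1/2-3\eps$, one of the constants has error at most $t+3\eps$. Otherwise, round $t$ and $\exc_t(f)$ up to the two grids. This multiplies $1/(1-2t)$ by at most $3/2$ and adds a further $O(\eps)$ to~\eqref{eq:proper}. Rescaling $\eps$ proves Theorem~\ref{thm:proper}.
\end{proof}

\section{Limits on the Tail Level} \label{sec:lb}

How large can $\alpha$ be in polynomial time? An answer for Statistical Query (SQ) algorithms follows directly from a theorem of Nasser and Tiegel.

\begin{fact}[{\cite[Section~4]{NT22}}] \label{fact:nt}
Let $0<\beta\le\eta\le1/2$, and suppose that $l=\log d/((\log\log d)^3\log(1/\beta))$ exceeds a sufficiently large constant. For some $\tau=d^{-\Theta(l)}$, no SQ algorithm with at most $1/\tau$ queries of accuracy $\tau$ learns halfspaces in $\R^d$ with $\eta$-Massart noise to error below $\eta-\tau$. This holds even when $\opt\le\beta$.
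\end{fact}

\begin{corollary} \label{cor:lb}
If $\log(1/\alpha)=o(\log d/(\log\log d)^3)$, then no SQ algorithm with $\poly(d)$ queries of accuracy $1/\poly(d)$ achieves error $\min_f\tail_\alpha(f)+1/10$ on all $(1/3)$-Massart distributions.
\end{corollary}
\begin{proof}
Apply Fact~\ref{fact:nt} with $\eta=1/3$ and $\beta=\alpha/10$, so that $l\to\infty$. Taking $t=0$ in Definition~\ref{def:noise} gives $\min_f\tail_\alpha(f)\le\opt/\alpha\le1/10$. The algorithm would thus have error at most $1/5<\eta-\tau$.
\end{proof}

\section{Conclusions} \label{sec:conc}

We have shown that, in polynomial time and under any distribution, halfspaces can be learned to within $\eps$ of the average noise rate on the noisiest $\Theta(\log d/d)$-fraction of the data. This strengthens the $\eta+\eps$ guarantee of~\cite{DGT19} and removes its assumption on the labels.

Two questions remain. The first is to determine the largest feasible $\alpha$, since there is a wide gap between Theorem~\ref{thm:main} and Corollary~\ref{cor:lb}. Achieving $\alpha=d^{-1+c}$ for a constant $c>0$ and arbitrary labels would give a $d^{1-c}$-approximation for agnostic learning. It may be easier under the Massart assumption. The second is whether a proper learner can match Theorem~\ref{thm:main}, and in particular whether the factor $1/(1-2t)$ in Theorem~\ref{thm:proper} is necessary.

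\end{document}
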